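# SIGN GRADIENT DESCENT ESCAPES SADDLE POINTS WITHOUT NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign gradient descent (signGD) keeps one bit of each partial derivative. Experiments suggest that it can pass saddle points without noise or curvature information, and also that it can be caught by them. We show that the learning rate schedule decides whether escape is guaranteed. On smooth objectives with uniformly non-degenerate critical points, a deterministic staircase schedule takes randomly initialised signGD close to a local minimum in polynomial time in every fixed dimension. The time is also polynomial in the dimension if each saddle has a sparse Hessian, an integer Hessian, or a constant fraction of escape directions. Gradient descent can need exponential time on the same class. For the stochastic method, rounding the standard schedule to a staircase gives almost sure convergence to a local minimum, with no lower bound on the noise. Without rounding the guarantee is false: one quadratic saddle attracts an open set of initial points under every gradually decaying schedule, including $\delta/\sqrt{k+1}$.

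## 1 INTRODUCTION

Randomly initialised gradient descent almost never converges to a strict saddle, but it can take exponentially long to pass a sequence of them (Du et al., 2017). While it waits at one saddle, it contracts the random displacement that it needs at the next. The usual remedy is to inject noise.

Bernstein et al. (2018) asked whether taking signs could do the same job. They proved a first-order rate for signSGD,

$$x_{k+1}=x_k-\delta_k\,\mathrm{sign}(\bar g_k),\tag{1}$$

where $\bar g_k$ is a mini-batch gradient. In their experiments the noiseless version, signGD, sometimes ignored saddles and sometimes cycled around them. They hypothesised that high dimension and a varying learning rate might make trapping very unlikely, and left open when escape is efficient.

**Our contribution**: we prove three results about the unmodified update (1).

- A deterministic schedule brings signGD near a local minimum in $P^{O(b)}$ steps, outside an exponentially small set of initial points. Here $P$ bounds the dimension and regularity constants, and $b\le d$ measures the complexity of the saddle Hessians.
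- SignSGD converges almost surely to a local minimum once $\sqrt{k+1}$ in the standard schedule is rounded up to a factorial.
- Gradual decay can lead to a saddle, with probability tending to one as the dimension grows. Hence high dimension and a varying rate do not suffice.

To our knowledge, these are the first guarantees of reaching local minima for (1) on general coupled objectives that do not rely on noise.

**Outline of paper**: Section 3 gives the assumptions and Section 4 the positive results. Section 5 compares with gradient descent, and Section 6 treats gradual decay. Proofs are in the appendices.

## 2 RELATED WORK

**Avoiding saddles:** stable manifold arguments give almost sure avoidance for gradient descent (Lee et al., 2019), including with vanishing steps (Panageas et al., 2019; Muşat & Boumal, 2026). They need an update that is nearly linear at the saddle, whereas (1) is discontinuous there. Stochastic results usually require noise along escape directions (Pemantle, 1990; Mertikopoulos et al., 2020). Qiu et al. (2026) remove this requirement for several stochastic gradient methods.

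**Escaping quickly:** Du et al. (2017) and Zuo (2020) give exponential lower bounds for gradient descent. Levy (2016) and Jin et al. (2017) obtain polynomial upper bounds by adding perturbations. We borrow from Jin et al. the idea of comparing two trajectories to show that the stuck region is thin. Murray et al. (2019) analyse noiseless normalised descent in continuous time.

**Sign methods:** Jacobs et al. (2026) study saddle escape of sign gradient flow under diagonal reparameterisations. Gonon et al. (2026) point out that fixed-step sign dynamics stays on a shifted lattice, which obstructs convergence to a minimum. We use the same fact to obstruct convergence to a saddle.

## 3 ASSUMPTIONS

Throughout, $f:\mathbb R^d\to\mathbb R$, unmarked norms are Euclidean or spectral, and $\mathrm{sign}(0)=1$. A *saddle* is a critical point whose Hessian has a negative eigenvalue. We use a single integer parameter $P\ge\max(d,P_0)$, where $P_0$ is a sufficiently large absolute constant.

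**Assumption 1** (Lower bound). *$f\ge f_*$ for some constant $f_*$.*

**Assumption 2** (Smoothness). *The Hessian is $P$-Lipschitz and has norm at most $P$.*

**Assumption 3** (Non-degeneracy). *If $\|\nabla f(x)\|\le 1/P$, then $\nabla^2f(x)$ has an inverse of norm at most $P$.*

Remark: this is a global form of the strongly Morse condition of Mei et al. (2018). It allows exponentially many saddles in a bounded cube. All three assumptions remain true when $P$ is increased.

**Assumption 4** (Oracle). *Each query returns an independent unbiased gradient estimate whose coordinates have variance at most $\sigma^2$.*

Remark: this is the oracle of Bernstein et al. (2018), and $\bar g_k$ averages $n_k$ queries. The noise may vanish in any direction and at any point.

**Definition.** A symmetric $d\times d$ matrix is *$b$-simple* if at least one of the following holds.

1. It has at least $d/b$ negative eigenvalues.
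2. For each row there are $b$ real numbers such that every entry of that row is an integer combination of them, with coefficients in $[-P,P]$.

Remark: every saddle Hessian is $d$-simple. A matrix with at most $b$ non-zero entries per row is $b$-simple. An integer matrix of norm at most $P$ is $1$-simple, however dense.

## 4 CONVERGENCE OF SIGN DESCENT TO LOCAL MINIMA

Informally, the later digits of a random initial point supply all the randomness needed at every saddle. The schedule only has to expose them. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

---

**Algorithm 1** SignGD with a staircase schedule

1. **Inputs**: $x_0$, $P$, and an integer $1\le b\le d$.
2. Set $a=42b+40$, $N=P^{2a+7}$, $M=4P^4$ and $D=P^3$.
3. The *levels* are the integers $j\ge10$ outside the open intervals $(rM,rM+a)$, $r=1,2,\dots$
4. A *block* at level $j$ is $N$ steps of $x\leftarrow x-P^{-j}\,\mathrm{sign}(\nabla f(x))$.
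5. **For** epochs $e=1,\dots,P^9$: run one block at each level from $10$ to $J_e=(eD+\tfrac12)M$ (the *descent*), then run these blocks again in reverse order (the *ascent*).

---

**Theorem 1** (Escape time of signGD). *Let Assumptions 1–3 hold, and let the Hessian at every saddle be $b$-simple. Algorithm 1 takes at most $P^{84b+113}$ steps. Its last iterate is within $P^{-5}$ of a local minimum for every $x_0\in[-P,P]^d$ with $f(x_0)\le f_*+P$, outside a set of volume at most $2^{-P^2}$.*

**Theorem 2** (Almost sure convergence of signSGD). *Let Assumptions 1–4 hold, and let $x_0$ have a density. Let $m_k$ be the least factorial with $m_k\ge\sqrt{k+1}$. For any $\delta>0$, run (1) with*

$$\delta_k=\delta/m_k,\qquad n_k=m_k^2.$$

*Then $x_k$ converges almost surely to a local minimum.*

Replacing $m_k$ by $\sqrt{k+1}$ gives the schedule of Bernstein et al. (2018). The two choices differ by a factor $O(\log k)$, so their proof of the first-order rate still applies, up to logarithms.

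The intuition has two parts. First, the sign function is monotone. For small steps this forces the points that approach a saddle to lie near a hypersurface, although the dynamics has no linearisation. Second, while the learning rates are multiples of $\delta$, the residue of $x_k$ modulo $\delta$ never changes. The iterate therefore stays random at scale $\delta$, whatever the objective does. A sharp drop in the learning rate turns this residue into a perturbation that is large compared with the new steps.

This settles fixed dimension. In high dimension, exponentially many lattice points are within reach and some lie very near the hypersurface. The $b$-simple condition lets us show that the dynamics cannot keep selecting them.

## 5 COMPARING THE ESCAPE TIME TO GRADIENT DESCENT

A variant of the construction of Du et al. (2017) satisfies our assumptions on all of $\mathbb R^d$.

**Theorem 3** (Gradient descent on the same class). *For every $d$ there is an objective satisfying the hypotheses of Theorem 1, with $b=1$, $P=O(d)$, and $f\le f_*+P$ on $[-\frac12,\frac12]^d$, for which the following holds. From every point of this cube, gradient descent with any learning rates in $[0,\frac12]$ stays at distance at least $3$ from all local minima for $3^{d-1}$ steps.*

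The smoothness constant $L$ of this example is at least $2$, so all rates up to $1/L$ are covered. From a uniform start in the cube, signGD needs only polynomially many steps.

## 6 IS A DECAYING LEARNING RATE ENOUGH?

Call a positive schedule *gradual* if it is convex, decreases to zero, and satisfies $\delta_{k+1}/\delta_k\to1$. Every schedule $\delta/(k+1)^p$ with $p>0$ is gradual.

**Theorem 4** (Gradual decay can converge to a saddle). *There is an invertible symmetric $16\times16$ matrix $H$ with a negative eigenvalue such that, for every gradual schedule, signGD on $\frac12x^THx$ converges to $0$ from a non-empty open set.*

*If also $\sum\delta_k=\infty$, then for every $d$ divisible by $16$ there is an objective satisfying Assumptions 1–3 on which signGD, started from a standard Gaussian, converges to a saddle with probability at least $1-e^{-cd}$. Here $c>0$ depends only on the schedule.*

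On these objectives, the schedule of Theorem 2 reaches a local minimum with probability one.

In the trap, the iterates spend most of their time alternating between two opposite sign vectors. As the rate decays, a coordinate occasionally misses a sign change and causes others to do so. Twelve coordinates act as a clock. They time these cascades so that the other four contract, despite having a direction of negative curvature.

## 7 DISCUSSION

Theorem 1 concerns what is possible in polynomial time. Its exponents are far from practical, and perturbed gradient descent is much faster. It uses exact gradient signs, and its smallest learning rates require polynomially many bits of precision.

Two cases remain open. For a general dense Hessian with few escape directions, our bound is exponential in $d$, and we do not know whether this is necessary. We also do not treat degenerate critical points, which are common in neural networks.

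## 8 CONCLUSION

Sign descent can escape saddle points without noise, because its quantised steps preserve the randomness of the initial point. Staircase schedules turn this into almost sure and finite-time guarantees. Gradual schedules admit no such guarantee.

## A THE GEOMETRY NEAR A SADDLE

Auxiliary symbols are local to each appendix. As in Bernstein et al. (2018), smoothness and $g^T\mathrm{sign}(\bar g)\ge\|g\|_1-2\|\bar g-g\|_1$ give

$$f_{k+1}-f_k\le-\delta_k\|g_k\|+\delta_k^2\xi_k,\qquad \xi_k=\frac{P^2}2+\frac{2\|\bar g_k-g_k\|_1}{\delta_k}.\tag{2}$$

**Lemma 1.** *Let $z$ be a critical point with Hessian $H$, and let $\|y\|\le P^{-2}$. Then*

$$\|\nabla f(z+y)-Hy\|\le\tfrac P2\|y\|^2,\qquad\|\nabla f(z+y)\|\ge\tfrac1{2P}\|y\|,\qquad|f(z+y)-f(z)|\le\tfrac P2\|y\|^2.$$

*If $z$ is not a saddle, then $f(z+y)-f(z)\ge\|y\|^2/(3P)$. Distinct critical points are more than $P^{-2}$ apart. Every $x$ with $\|\nabla f(x)\|\le P^{-3}/4$ is within $2P\|\nabla f(x)\|$ of a critical point.*

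*Proof.* The inequalities follow from Taylor's theorem and $\|H^{-1}\|\le P$, and they imply the separation. For the last claim, consider $u\mapsto u-\nabla^2f(x)^{-1}\nabla f(u)$ on the stated ball about $x$. It is a $\frac12$-contraction and moves the centre by at most half the radius, so it has a fixed point. $\square$

Fix a saddle Hessian $H$, numbers $h,\tau>0$ and an integer $n$. Call $y_0$ *slow* if some sequence $y_{l+1}=y_l-h\,\mathrm{sign}(Hy_l+e_l)$ satisfies

$$\frac1n\sum_{l<n}\|y_l\|\le\tau,\qquad h\sum_{l<n}\big(\|e_l\|_1+P^2h\big)\le\tau^2.\tag{3}$$

Let $S$ be the open $\tau$-neighbourhood of the slow points. It depends only on $H,h,\tau,n,P$.

**Lemma 2** (Slow points form a thin set). *Let $E$ be the span of the eigenvectors of $H$ with negative eigenvalues. Then $S$ meets every translate of $E$ in a set of diameter at most $5P\tau$.*

*Proof.* Put $Q(v)=v^THv$. Take two sequences satisfying (3), with differences $\Delta_l$ and sign vectors $s_l,s_l'$. Monotonicity of the sign gives $(s_l-s_l')^T(H\Delta_l+e_l-e_l')\ge0$. Hence

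$$Q(\Delta_{l+1})\le Q(\Delta_l)+4h\big(\|e_l\|_1+\|e'_l\|_1\big)+4P^2h^2.$$

Some $l<n$ has $\|\Delta_l\|\le2\tau$. Therefore $Q(\Delta_0)\ge-4P\tau^2-8\tau^2\ge-12P\tau^2$.

If two points of $S$ differ by $w\in E$, we can choose the sequences so that $\|\Delta_0-w\|\le2\tau$. Let $w'$ be the orthogonal projection of $\Delta_0$ onto $E$. Then $Q(\Delta_0)\le-\|w'\|^2/P+4P\tau^2$. Thus $\|w'\|\le4P\tau$ and $\|w\|\le5P\tau$. $\square$

## B PROVING THE ESCAPE TIME OF SIGNGD

We prove Theorem 1. There are at most $P^{26}$ blocks, which gives the step count.

### Step 1: some epoch visits only one critical point

Call step $k$ a *visit* if $\|g_k\|<P^2\delta_k$. By Lemma 1, $x_k$ is then within $2P^3\delta_k$ of a unique critical point $z$, and

$$|f_k-f(z)|\le2P^7\delta_k^2,\qquad f_{k+1}\le f(z)+3P^7\delta_k^2.\tag{4}$$

By (2), every other step lowers $f$ by at least $\delta_k\|g_k\|/2\ge P^2\delta_k^2/2$.

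Suppose that after a visit to $z$, and before any further visit, the iterates reach distance $\frac34P^{-2}$ from $z$. The steps starting at distances in $[\frac14P^{-2},\frac34P^{-2})$ have $\sum\delta_k\ge P^{-5/2}/4$ and $\|g_k\|\ge P^{-3}/8$. Such a *crossing* lowers $f$ by at least $2P^{-7}$.

Since $\delta_k\le P^{-10}$, each change of visited critical point lowers the critical value by at least $P^{-7}$. It follows that $f_k\le f_*+P+1$ throughout, and that there are fewer than $P^9$ changes. Every block at level $10$ contains a visit, since otherwise it would lower $f$ by more than $P+1$. So some epoch is *stuck at* a critical point $z$, meaning that all its visits are to $z$.

If $z$ is a local minimum, induction using (4) and Lemma 1 gives $f_k\le f(z)+3P^{-13}$ and $\|x_k-z\|\le3P^{-6}$ at all times after a visit to $z$. It remains to bound the set of $x_0$ for which a given epoch $e$ is stuck at a given saddle $z$. Normalise $f(z)=0$, and put $H=\nabla^2f(z)$ and $y_k=x_k-z$.

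### Step 2: a stuck trajectory is confined

Consider a block of the descent, other than the first. Let its rate be $\delta$ and the preceding rate be $\Lambda\delta$, so $\Lambda\in\{P,P^a\}$. We claim that its iterates, including both endpoints, satisfy

$$-P^8\delta^2<f_k\le P^8\Lambda^2\delta^2,\qquad\|y_k\|\le P^{10}\Lambda^2\delta,\tag{5}$$

and that it ends with $f\le P^8\delta^2$.

Suppose the lower bound fails. By (4), no visit can occur while the rate is at most $\delta$. Hence $f$ keeps falling through the ascent block with rate $\delta$. That block lowers $f$ by at least $NP^2\delta^2/2\ge P^8(P^a\delta)^2$, so the next block has no visit either. By induction the last block has none, contradicting Step 1.

A block containing a visit has $f\le3P^7\delta^2$ from then until its end. The first block contains one. Inductively, each later block starts with $f\le P^8\Lambda^2\delta^2$. It must contain a visit, since a loss of $NP^2\delta^2/2$ would violate the lower bound. This proves the upper bounds on $f$.

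A crossing would also violate the lower bound, so Lemma 1 applies to $y_k$. A single step loses at most $2P^8\Lambda^2\delta^2$, so $\|g_k\|\le4P^8\Lambda^2\delta$ and $\|y_k\|\le8P^9\Lambda^2\delta$. Allowing one more step for the final endpoint completes (5).

At levels $j\ge M/2$ of the descent, (5) and Lemma 1 now give

$$\|g_k-Hy_k\|_1\le P^{4a+22-2j}<P^{-j-M/4}.\tag{6}$$

### Step 3: the iterate is slow at every drop

Put $t=14b+9$, so that $a=3t+13$. Define $S$ using

$$\tau=P^{-t},\qquad h=P^{-a},\qquad n=P^{a+t+10}\le N.$$

*Drop $r$* is the change of rate from $\delta=P^{-rM}$ to $h\delta$ during the descent. Sum (2) over the following $n$ steps. Step 2 and Lemma 1 give

$$\frac1n\sum\|y_k/\delta\|\le\frac{4P^9}{nh}+P^3h\le\tau.$$

By (6), the errors $e_k=(g_k-Hy_k)/\delta$ have $\|e_k\|_1\le h$. The second sum in (3) is thus at most $2P^2nh^2\le\tau^2$. So at the drop, $y_k/\delta$ is slow. By (5) for the preceding block, its norm is at most $P^{12}$.

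### Step 4: each drop removes half of the candidates

A *$j$-cube* is a half-open cube of the grid $z+P^{-j}\mathbb Z^d$. Cubes of *generation $r$* are those with $j=(r-\frac12)M$. We use the $D$ drops $r=(e-1)D+1,\dots,eD$.

Call a set *porous* if, for each such $r$, it meets at most half of the generation-$(r+1)$ subcubes of every generation-$r$ cube. A porous set fills at most a fraction $2^{-D}$ of each $J_{e-1}$-cube, where $J_0=M/2$.

At a level $j\ge J_{e-1}$ of this descent, all rates used so far are multiples of $P^{-j}$. Hence

$$y_k\in x_0-z+P^{-j}\mathbb Z^d.\tag{7}$$

**Case 1: $H$ has $q\ge d/b$ negative eigenvalues.** Let $\delta=P^{-rM}$. A generation-$(r+1)$ cube has diameter less than $\tau\delta$. If it contains a stuck initial point, Step 3 and (7) place it inside

$$z+\delta\big(S\cap\{\|y\|\le2P^{12}\}+\mathbb Z^d\big).$$

By Lemma 2 and Fubini's theorem, this set fills at most a fraction

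$$(5P\tau)^q(4P^{12})^{d-q}\le P^{-14bq+13d}\le\tfrac12$$

of each $rM$-cube. So the stuck initial points form a porous set.

**Case 2: $H$ satisfies the condition on rows.** Call $x_0$ *$(j,R,\nu)$-borderline* if some $y\in x_0-z+P^{-j}\mathbb Z^d$ with $\|y\|\le RP^{-j}$ has $|(Hy)_i|\le\nu$ for some $i$.

Write $P^jy=u+m$ with $u\in[0,1)^d$ and $m\in\mathbb Z^d$. If $x_0$ is uniform in a $j$-cube, then $u$ is uniform. Every row of $H$ has an entry of size at least $P^{-3/2}$. The borderline fraction of a $j$-cube is therefore at most

$$P^3V\nu P^j,\tag{8}$$

where $V$ bounds, for each $i$, the number of values of $(Hm)_i$ with $\|m\|\le R+\sqrt d$.

First discard the points that are $(j,P^{2a+10},P^{-j-M/4})$-borderline for some $J_{e-1}\le j\le J_e$. Counting lattice points gives $V\le P^{O(P^2)}$. So this discards a fraction at most $P^{O(P^2)-P^4}\le2^{-D}$ of each $J_{e-1}$-cube. For the remaining stuck points, (5)–(7) give

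$$|(Hy_k)_i|>P^{-j-M/4}\ \text{ for all }i,\qquad\mathrm{sign}(g_k)=\mathrm{sign}(Hy_k)\tag{9}$$

at these levels of the descent.

Fix a $J_{e-1}$-cube. Group its remaining stuck points by the displacement $x_k-x_0$ at the end of the descent block at level $J_{e-1}$. By (5) and (7), there are at most $P^{13d}$ classes. We show that each class is porous.

Fix a generation-$r$ cube, and put

$$\delta=P^{-rM},\qquad\mu=P^{-14b-6},\qquad\nu=P^2\mu\delta.$$

Divide the cube into *cells* of side $\mu\delta$. Two points of one cell have $\|H(x_0-x_0')\|<\nu$. Call a cell *bad* if it contains a $(j,P^{12},\nu)$-borderline point for some $rM-M/4<j\le rM$. All its points are then $(j,2P^{12},2\nu)$-borderline.

For $R=2P^{12}$ we have $\|m\|_1\le3P^{25/2}$, so the condition on rows gives $V\le(6P^{27/2}+1)^b\le P^{14b}$. Summing (8) over $j$, bad cells fill a fraction at most $4P^{14b+5}\mu\le\frac14$.

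Take two points of one class in a cell that is not bad. From the end of level $J_{e-1}$ until drop $r$, their trajectories satisfy $|(Hy_k)_i|>\nu$ for all $i$. This follows from (9) when $j\le rM-M/4$. For larger $j$ it follows from (5) with $\Lambda=P$ and the choice of cell. By induction and (9), the two trajectories use identical signs, and so have the same displacement at the drop.

By Step 3, the generation-$(r+1)$ cubes that meet the class in this cell all lie in one translate of $\delta S$. Integrate along a unit vector $v\in E$. The projection of the cell onto $v^\perp$ has area $\|v\|_1(\mu\delta)^{d-1}$. By Lemma 2, those cubes fill a fraction at most $5P\tau\sqrt d/\mu\le\frac14$ of the cell. Together with the bad cells this is at most one half, so the class is porous.

### Step 5: the union bound

In both cases the stuck points fill at most a fraction $(1+P^{13d})2^{-D}$ of each $J_{e-1}$-cube. The cubes meeting $[-P,P]^d$ have total volume at most $(3P)^d$. All trajectories stay in a ball of radius $P^{O(b)}$, which contains at most $P^{O(bd)}$ critical points by Lemma 1. Summing over these points and the $P^9$ epochs bounds the exceptional volume by

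$$P^{O(P^2)}\,2^{-P^3}\le2^{-P^2}.\qquad\square$$

## C PROVING ALMOST SURE CONVERGENCE OF SIGNSGD

Under the schedule of Theorem 2, Assumption 4 gives $\mathbb E[\xi_k^2\mid\text{past}]\le C^2$ for a constant $C$. Also $\sum\delta_k=\infty$ and $\sum\delta_k^4<\infty$.

**Lemma 3.** *Let Assumptions 1–3 hold. In the setting of Theorem 2, $x_k$ converges almost surely to a critical point. The same holds for signGD whenever $\delta_k\to0$ and $\sum\delta_k=\infty$.*

*Proof.* The martingale $\sum\delta_k^2(\xi_k-\mathbb E[\xi_k\mid\text{past}])$ is bounded in $L^2$, and is zero for signGD. So almost surely, uniformly in $l>k$ as $k\to\infty$,

$$f_l-f_k\le-\sum_{i=k}^{l-1}\delta_i(\|g_i\|-C\delta_i)+o(1).$$

Fix $0<\rho<P^{-2}/2$ and then a sufficiently small $\eta>0$. By Assumption 1, $\|g_k\|\le\eta$ infinitely often. At such a time, $x_k$ is within $2P\eta$ of a critical point whose value differs from $f_k$ by at most $2P^3\eta^2$.

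Consider two consecutive such times, both late. Suppose the iterates leave the $\rho$-ball about the first critical point in between. By Lemma 1, passing from radius $\rho/2$ to $\rho$ contributes at least $c\rho^2$ to the sum, where $c=c(P)>0$. The second critical value is then lower than the first by at least $c\rho^2/2$. If they do not leave, the two critical points coincide.

The first case can occur only finitely often, so the iterates eventually stay within $\rho$ of one critical point. Since $\rho$ is arbitrary and critical points are separated, they converge. $\square$

*Proof of Theorem 2.* There are countably many saddles. It suffices to fix one, $z$, and show that $\Omega=\{x_k\to z\}$ is null. Normalise $f(z)=0$, and put $y_k=x_k-z$ and $H=\nabla^2f(z)$. The events

$$\Omega_j=\Omega\cap\{\|y_k\|\le P^{-2}\text{ and }f_k<\delta^2/2\text{ for all }k\ge((j-1)!)^2\}$$

increase to $\Omega$. At time $K=(j!)^2$ the rate drops from $\eta=\delta/j!$ to $h\eta$, where $h=1/(j+1)$. Fix an integer $T\ge1$, and put $n=T/h$ and $K'=K+n$. For large $j$ the rate is constant on $[K,K')$.

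Set $\xi_k=0$ for $k<0$. By Chebyshev's inequality for martingales, the mean of $\xi_k$ over a given window of length $l$ exceeds $C+u$ with probability at most $C^2/(u^2l)$. Sum over dyadic $l$. With probability at least $1-6C^2/u^2$, the mean is at most $R=2(C+u)$ on every window of the form $[K-l,K)$, $[K,K+l)$ or $[K',K'+l)$. Work on this event and on $\Omega_j$.

Choose $A$ with $\sqrt{2A/P}=2P(R+1)+\sqrt d$. By Lemma 1, if $|f_k|\ge A\eta^2$ and $k>((j-1)!)^2$, then both $\|g_k\|$ and $\|g_{k-1}\|$ are at least $(R+1)\eta$. This has two consequences.

- **$f_K\le A\eta^2$.** Otherwise backward induction in (2) gives $f_{K-l}\ge f_K+l\eta^2$ throughout the stage with rate $\eta$. That stage has at least $(j!)^2/2$ steps, so it starts with $f\ge\delta^2/2$. This is impossible on $\Omega_j$.
- **$f_{K'}\ge-A\eta^2$.** The rates are non-increasing, so summation by parts gives $\sum\delta_k^2\xi_k\le R\sum\delta_k^2$ on every window starting at $K'$. If the claim failed, forward induction in (2) would give $f_k\le f_{K'}<0$ for all $k\ge K'$. This contradicts $x_k\to z$.

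Summing (2) over $[K,K')$ now gives, for large $j$,

$$h\sum_{k=K}^{K'-1}\|y_k/\eta\|\le2P(2A+RTh)\le B:=2P(2A+1).$$

The first $1/h$ terms show that $\|y_K/\eta\|\le B+\sqrt d$. The mean of all $n$ terms is at most $\tau=B/T$. For fixed $u,T$, the errors $e_k=(\bar g_k-Hy_k)/\eta$ satisfy $\|e_k\|_1\le h\xi_k+O(\eta)$. So the second sum in (3) tends to zero as $j\to\infty$, and $y_K/\eta$ is slow for large $j$.

All rates before $K$ are multiples of $\eta$. Therefore

$$x_0\in z+\eta\big(S\cap\{\|y\|\le B+\sqrt d\}+\mathbb Z^d\big).$$

By Lemma 2, this deterministic set fills at most a fraction $5P\tau(2B+2\sqrt d)^{d-1}$ of each grid cube of side $\eta$. The averages of the density of $x_0$ over these cubes converge to that density in $L^1$. Letting $j\to\infty$ gives

$$\mathbb P(\Omega)\le\frac{6C^2}{u^2}+\frac{5PB}T(2B+2\sqrt d)^{d-1}.$$

The constant $B$ does not depend on $T$. Let $T\to\infty$ and then $u\to\infty$. $\square$

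## D PROVING THE LOWER BOUND FOR GRADIENT DESCENT

We prove Theorem 3. Choose smooth even functions $U_0,U_1$ such that:

- $U_0(t)=t^2$ and $U_1(t)=-t^2/2$ on $[0,1]$;
- on $[1,2]$, $U_1'<0$, $U_1'\le U_0'$, and $U_0'$ has only simple zeros;
- $U_0'(t)=U_1'(t)=2(t-4)$ for $t\ge2$.

Let $\phi$ be smooth, even and non-decreasing in $|t|$, with $\phi=0$ for $|t|\le2$ and $\phi=1$ for $|t|\ge3$. With subscripts denoting coordinates, define

$$f(x)=U_1(x_1)+\sum_{i=2}^d\big[U_0(x_i)+\phi(x_{i-1})(U_1-U_0)(x_i)\big].$$

The function $U_1-U_0$ is non-positive and bounded, with bounded derivatives. Only neighbouring coordinates interact. So Assumption 2 holds with an absolute constant, $f\ge-O(d)$, and $f\le d$ on the initial cube.

If $|x_i|\in[2,3]$, then $\mathrm{sign}(x_i)\,\partial_if\le-2$. So wherever $\|\nabla f\|<2$, the function is locally a sum of terms $U_0(x_i)$ or $U_1(x_i)$. This gives Assumption 3 with an absolute constant, and shows that all critical Hessians are diagonal. The only local minima of $U_1$ are $\pm4$. By induction on $i$, every local minimum of $f$ has $|x_i|=4$ for all $i$.

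Run gradient descent with rates $\eta_k\le\frac12$. Let $k_i$ be the first time that $|x_i|>1$, and put $\theta_i=\sum_{k<k_i}\eta_k$. Before $k_i$, a step multiplies $|x_i|$ by at most $e^{\eta_k}$. Before $k_{i-1}$, the factor is at most $e^{-2\eta_k}$.

If $k_d$ is finite, it follows that $\theta_1>\log2$ and $\theta_i>3\theta_{i-1}$. Hence $k_d\ge2\theta_d>3^{d-1}$. $\square$

## E PROVING THAT GRADUAL DECAY CAN FAIL

We prove Theorem 4. At first we allow a non-symmetric matrix $W$ in the iteration $x_{k+1}=x_k-\delta_k\,\mathrm{sign}(Wx_k)$. We require $c=W\mathbf 1/2$ to have positive entries. Here $e_i$ denotes a coordinate vector.

### Step 1: removing the oscillation

Put $\theta_k=2\sum_{l\ge0}(-1)^l\delta_{k+l}$. Then $\theta_k+\theta_{k+1}=2\delta_k$, and convexity gives $0\le\theta_k-\theta_{k+1}\le2(\delta_k-\delta_{k+1})$. So $\theta_k$ is non-increasing and $\theta_k/\delta_k\to1$.

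The vector $G=Wx_k-(-1)^k\theta_kc$ changes only through the following *firings*.

- At even $k$, each $i$ with $G_i<-\theta_kc_i$ adds $2\delta_kWe_i$ to $G$.
- At odd $k$, each $i$ with $G_i\ge\theta_kc_i$ subtracts $2\delta_kWe_i$ from $G$.

Suppose $u(G)=\max_i|G_i|/c_i$ is attained at a single index, the *trigger*. The *event* at $G$ runs this rule with $\theta=\delta=u(G)$ held fixed, starting with a firing of the trigger at the appropriate parity. The event is *regular* if no later state has $|G_j|=\theta c_j$ for any $j$, and it ends after finitely many steps at a state $G'$ with $u(G')<u(G)$.

Regularity and the firing pattern persist under small changes of $G$ and $W$. Since $u$ is locally linear, so is $G\mapsto G'$.

A *stable cycle* is a finite sequence of regular events taking some $G^*$ to $\lambda G^*$, with $0<\lambda<1$. We require $\lambda$ to be a simple eigenvalue of the product $\Pi$ of their linear maps, with all other eigenvalues smaller in modulus. Simple eigenpairs vary continuously, so a stable cycle persists under small changes of $W$.

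**Lemma 4.** *If $W$ is invertible and has a stable cycle, then for every gradual schedule a non-empty open set of initial points gives uniformly bounded trajectories converging to $0$.*

*Proof.* Start with $G$ small and close in direction to $G^*$. Nothing fires until $\theta_k$ falls to $u(G)$. For a bounded number of steps from then on, $\theta_k$ and $\delta_k$ equal $(1+o(1))u(G)$ as $G\to0$. By regularity the true firings follow those of the event, and they end with $u(G')<\theta_k$. One pass through the cycle therefore maps $G$ to $\Pi G+o(\|G\|)$.

Write $G=pG^*+q$, with $q$ in the complementary invariant subspace of $\Pi$. Choose a norm on that subspace in which $\Pi$ has norm less than $\lambda$. For small $\beta$, and then small $p_0$, each pass preserves the open set $\{0<p<p_0,\ \|q\|<\beta p\}$ and multiplies $p$ by at most $(1+\lambda)/2$. Thus $G\to0$, and so $x_k\to0$. $\square$

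### Step 2: a clock with twelve coordinates

Index coordinates modulo $12$, let $\sigma_j=(-1)^j$, and put

$$A=I+\mathbf1\mathbf1^T-\frac{1-\varepsilon}{12}\sigma\sigma^T.$$

For $W=A$ we have $c_j=13/2$. Firing $j$ from $G_j=\sigma_jc_ju$ lowers $\sigma_{j\pm m}G_{j\pm m}$ by $uw_m$, where

$$w_m=2\Big(\mathbb I[m=0]+(-1)^m-\frac{1-\varepsilon}{12}\Big),\qquad0\le m<12.$$

For $r<1$ close to $1$, define $\varepsilon$ by the linear equation $\frac{13}2(1-r^{12})=\sum_{m<12}w_mr^m$. Then $\varepsilon\to0$ as $r\to1$.

*Tick $t$* will fire coordinate $t$ at $u=r^t$. Just before it, set

$$\sigma_{t-m}G_{t-m}=r^{t-m}\Big(\frac{13}2-\sum_{l<m}w_lr^l\Big),\qquad1\le m\le12.$$

Firing coordinate $t$ produces the same formula at $t+1$. For $m=12$ the value is $\frac{13}2r^t$. For $m<12$, its limit as $r\to1$ lies in $[\frac83,\frac{37}6]$. So every tick is a regular event with a single firing, and twelve ticks multiply $G$ by $r^{12}$.

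The linear map of tick $j$ is $I-\frac4{13}Ae_je_j^T$. At $\varepsilon=0$ it conserves $\sigma^TG$, and $A$ is positive semidefinite with range $\sigma^\perp$. On this range we use the classical energy argument for relaxation methods. Writing $G=Av$, the tick lowers $v^TAv$ by

$$\tfrac4{13}\big(2-\tfrac4{13}A_{jj}\big)G_j^2.$$

Since $A_{jj}<2$, twelve ticks strictly contract $\sigma^\perp$. At $\varepsilon=0$ their product thus has a simple eigenvalue $1$, with the rest inside the unit circle.

By continuity, for $r$ near $1$ the eigenvalue $r^{12}$ is simple and strictly dominant. Also $\varepsilon\ne0$, because $\sigma^TG$ is positive and is not conserved on our orbit. The eigenvalues of $A$ are $13$, $1$ and $\varepsilon$, so $A$ is invertible.

### Step 3: four coordinates with negative curvature

Let

$$C=\begin{pmatrix}1&\frac14&\frac14&1\\ \frac14&1&\frac14&1\\ \frac14&\frac14&1&1\\1&1&1&1\end{pmatrix}.$$

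It acts as $\frac34$ on vectors $(v,0)$ with $\sum v_i=0$. On vectors $(p,p,p,q)$ it acts as $\begin{pmatrix}3/2&1\\3&1\end{pmatrix}$. So it is invertible and has a negative eigenvalue.

Step 4 will give these coordinates the thresholds $c=\alpha=(2\omega,2\omega,2\omega,\omega)$, with $\omega$ large. Assuming this, there are four regular events at $u=1$.

For $i\le3$, let $p^i$ have entry $2\omega$ at $i$, entry $-2\omega+\frac14$ at the other two indices up to $3$, and last entry $0$. Firing $i$ changes these values to $2\omega-2$, $-2\omega-\frac14$ and $-2$. The other two indices then fire, leaving $2\omega-1$, $-2\omega+\frac94$ and $2$. The event therefore ends at

$$q^i=p^i-2Cn^i,\qquad n^i=e_i-\sum_{l\le3,\ l\ne i}e_l.$$

The fourth event has $p^4=\omega e_4$, $n^4=e_4$ and $q^4=p^4-2Ce_4$.

The product of the four linear maps $I-(2/\alpha_i)Cn^ie_i^T$ is

$$I-\omega^{-1}C\,[\,n^1,n^2,n^3,2n^4\,]+O(\omega^{-2}).$$

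On the two subspaces above, $C[n^1,n^2,n^3,2n^4]$ acts as $\frac32$ and as $\begin{pmatrix}-3/2&2\\-3&2\end{pmatrix}$. The latter has trace $\frac12$ and determinant $3$. All eigenvalues thus have positive real part. Fix $\omega>2$ large enough that the product has spectral radius less than $1$.

### Step 4: coupling the two systems

Take $W=\begin{pmatrix}A&0\\B&C\end{pmatrix}$. We choose $B$ so that the clock sets up the four events.

Let $X_t$ be the last four entries of $G$ just after tick $t$, and $Y_t$ those just before tick $t+1$. For a vector $Z$ to be determined, prescribe

$$X_t=r^{t+1/2}p^t,\quad Y_t=r^{t+1/2}q^t\qquad(t=1,\dots,4),$$

$$X_t=Y_t=-\sigma_tr^tZ\qquad(t=0,5,\dots,11).$$

Extend both sequences by the factor $r^{12}$ per period. Define column $t$ of $B$ by $X_t=Y_{t-1}-2\sigma_tr^tB_t$, so that each tick has the prescribed effect.

The thresholds equal $\alpha$ exactly when $B\mathbf1+C\mathbf1=2\alpha$. At $r=1$ this linear equation reads

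$$8Z=2\alpha-C\mathbf1+\frac12\sum_{t=1}^4\sigma_t(p^t+q^t).$$

Its solution has $|Z_i|\le\frac34\alpha_i$. For $r$ near $1$ it therefore has a solution with $|Z_i|<r\alpha_i$. We may also assume $|q^t_i|<r^{1/2}\alpha_i$ for all $t,i$.

It follows that event $t$ occurs at $u=r^{t+1/2}$, strictly between ticks $t$ and $t+1$, for $t=1,\dots,4$. Nothing else fires between ticks. All sixteen events are regular, and together they multiply the state by $r^{12}$.

Their product is block triangular, with the products from Steps 2 and 3 on the diagonal. The second of these does not depend on $r$. So for $r$ sufficiently near $1$ we have a stable cycle.

### Step 5: symmetry and high dimension

For small $\kappa>0$, the matrix $\begin{pmatrix}A&\kappa B^T\\B&C\end{pmatrix}$ is still invertible and still has a stable cycle. Multiplying its last four rows by $\kappa$ changes no signs and gives

$$H=\begin{pmatrix}A&\kappa B^T\\\kappa B&\kappa C\end{pmatrix}.$$

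This matrix is symmetric and invertible. It has a negative eigenvalue because its principal block $\kappa C$ does. Lemma 4 proves the first claim.

For the second, diagonalise $H$ orthogonally. Replace each negative parabola by a smooth double well that agrees with it on a large interval, is a convex quadratic far out on each side, and has only non-degenerate critical points. The resulting function $F$ satisfies Assumptions 1–3. It equals $\frac12x^THx$ on a ball containing the trajectories of Lemma 4.

Let $f$ be the sum of $d/16$ copies of $F$ in disjoint variables. It also satisfies Assumptions 1–3, so signGD converges to a critical point by Lemma 3. The copies evolve independently, and each starts in the trapping set with a probability $p>0$ that does not depend on $d$. If any copy does, the limit is a saddle. This has probability $1-(1-p)^{d/16}\ge1-e^{-pd/16}$. $\square$
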